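# The sample variance controls the spectral process under summable strong mixing, with application to subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a stationary series with mean zero, finite variance and summable strong mixing coefficients. No fourth moment is assumed. We treat regularly varying rates of positive index that are no faster than $n^{1/2}$. The untapered integrated periodogram attains such a rate, uniformly in frequency, if and only if the sample variance does. At these rates, we give necessary and sufficient conditions for weak convergence of the spectral process, stated in terms of sample autocovariances and covering Gaussian and stable limits. At rate $n^{1/2}$, tightness of the normalized sample variance alone is equivalent to the functional central limit theorem, and summability of the mixing coefficients cannot be weakened. When the spectral process converges and the sample variance has a nondegenerate limit, subsampling gives asymptotically exact confidence bands without knowledge of the rate. This covers GARCH(1,1) series with normal innovations and tail index between two and four.

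*AMS classification:* 60F17; 62M15; 62G09

*Keywords:* Heavy tails; Quadratic forms; Spectral measure; Strong mixing; Subsampling

## 1. Introduction

Suppose $X_1,\dots,X_n$ are observed from a stationary series, and a confidence band is wanted for its spectral distribution function $F$. The natural estimator is the integrated periodogram $\hat F_n$. Politis, Romano and Wolf (1999) showed that subsampling estimates the law of $n^{1/2}(\hat F_n-F)$ for any strongly mixing series, provided this process converges weakly. That proviso, their Assumption A$_2$, carries most of the difficulty. It is usually verified through linearity or through conditions on higher cumulants.

We determine when the spectral process converges, for series with finite variance and summable mixing coefficients. At rate $n^{1/2}$, it converges exactly when its total mass, the normalized sample variance, is bounded in probability. We also treat the slower rates that arise when the fourth moment is infinite. There the sample variance still determines the uniform rate, and the sample autocovariances determine whether there is a weak limit.

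Section 2 contains the main tool. It says that, up to a constant factor and a term of order $n$, no quadratic form of operator norm one has larger variance than the sum of squares. Section 3 derives the general theorem on the spectral process. Section 4 treats the rate $n^{1/2}$ and shows that the mixing condition is sharp. Section 5 constructs confidence bands when the rate is unknown, and applies the theory to GARCH series.

## 2. The basic theorem

For a sequence $\{X_t\}$, not necessarily stationary, let
$$\alpha(k)=\sup|P(E\cap E')-P(E)P(E')|,$$
the supremum being over $j$, $E\in\sigma(X_t,t\le j)$ and $E'\in\sigma(X_t,t\ge j+k)$. Put $A=1+\sum_{k\ge1}\alpha(k)$. The letter $\ell$ always ranges over $1,2,4,\dots$. By monotonicity,
$$\sum_{j\ge1}\alpha(jL)\le A/L,\qquad \sum_\ell \ell\alpha(\ell)\le2A .$$
Constants $C$ are absolute unless stated otherwise. If $U,V$ are random vectors in a Hilbert space whose $\sigma$-fields have mixing coefficient $\alpha$, then
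$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\|U\|_\infty\min\{\alpha\|V\|_\infty,\ \alpha^{1/2}\|V\|_2\}.\tag{2.1}$$
This follows from Lemma 2 of Merlevède, Peligrad and Utev (1997).

**Theorem 2.1.** *Let $X=(X_1,\dots,X_n)$ have mean zero, finite fourth moments and $EX_t^2\le\sigma^2$. Put $\Lambda=\operatorname{var}(\sum X_t^2)+An\sigma^4$. Then, for every symmetric matrix $B$ of operator norm at most one,*
$$\operatorname{var}\langle X,BX\rangle\le C\Lambda.\tag{2.2}$$
*Moreover,*
$$\sigma^2\sum_{s,t}|EX_sX_t|\le C\Lambda.\tag{2.3}$$

**Remark 2.1.** Variance inequalities for quadratic forms in dependent variables, such as those of Yaskov (2015), start from bounds on mixed fourth moments. Here fourth moments enter only through $\operatorname{var}(\sum X_t^2)$, which is what allows infinite fourth moments later. The proof borrows the Whitney decomposition and the Calderón–Zygmund stopping argument from harmonic analysis.

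Take $\sigma=1$ and set $X_t=0$ for $t>n$. The *cell* of length $\ell$ and index $i\ge1$ is the set $Q$ of integers in $((i-1)\ell,i\ell]$. Write $X_Q$ for the restriction of $X$ to $Q$, and $S_Q=|X_Q|^2$. Let $M_0=4000$ and $M_1=7M_0/6$. Call $Q$ *heavy* if $S_Q\ge M_1|Q|$.

Two cells of equal length are *partners* if they are neither equal nor adjacent, but their parents are equal or adjacent. Equal or adjacent cells of length one are also counted as partners. A cell has at most six partners. The products $Q\times Q'$ of partners partition $\{1,2,\dots\}^2$, and the square of any cell is a union of such products.

**Lemma 2.1.** $E\sum_{Q\text{ heavy}}|Q|S_Q\le C\Lambda$.

**Proof.** Let $u_Q=\min(S_Q,M_0|Q|)$ and $x_Q=S_Q-u_Q$. For partners, put
$$\Delta(Q,Q')=S_QS_{Q'}-u_Qu_{Q'}\ge x_QS_{Q'}\ge0 .$$
Let $\Delta$ be the sum of these terms over ordered pairs of partners, and let
$$\Phi=\sum_Q|Q|x_Q,\qquad \Psi=\sum_{Q\text{ heavy}}|Q|S_Q .$$
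Since $ES_Q\le|Q|$,
$$\operatorname{cov}(S_Q,S_{Q'})\ge E\Delta(Q,Q')+\operatorname{cov}(u_Q,u_{Q'})-|Q|(Ex_Q+Ex_{Q'}).$$
For separated partners of length $\ell$, the middle term is at least $-M_0^2\ell^2\alpha(\ell)$. For the other partners it is at least $-M_0^2$. It vanishes unless both cells meet $[1,n]$. Summing gives
$$E\Delta\le C\Lambda+12E\Phi.\tag{2.4}$$

We now bound $\Psi$ and $\Phi$ pathwise. The partners inside a heavy cell $Q$ contribute at least $S_Q^2-M_0^2|Q|^2\ge S_Q^2/4$ to $\Delta$. Maximal heavy cells are disjoint, so
$$\Psi\le2\sum_{Q\text{ maximal heavy}}|Q|S_Q\le8\Delta/M_0.\tag{2.5}$$

Suppose $|Q|\ge4$ and $x_Q>0$. Let $Q_1$ be the quarter of $Q$ with the largest sum of squares. Then $|Q|x_Q\le16|Q_1|x_{Q_1}$. If $Q_1$ is heavy, this is at most $16|Q_1|S_{Q_1}$. If not, no quarter is heavy, so every quarter has sum of squares exceeding $(4M_0-3M_1)|Q_1|=M_0|Q_1|/2$. One of the quarters, $Q_2$, is a partner of $Q_1$, and hence $|Q_1|x_{Q_1}\le2\Delta(Q_1,Q_2)/M_0$.

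Cells of length one or two contribute at most $3\sum_tx_{\{t\}}\le3\Delta/M_0$ to $\Phi$. Since $Q_1$ determines $Q$,
$$\Phi\le16\Psi+35\Delta/M_0\le163\Delta/M_0\le\Delta/24 .$$
Also $E\Delta\le E(\sum X_t^2)^2<\infty$. Thus (2.4) gives $E\Delta\le C\Lambda$, and (2.5) finishes the proof. $\square$

**Proof of Theorem 2.1.** Put $X_Q^\circ=X_Q1\{Q\text{ not heavy}\}$ and $e_Q=E[S_Q;Q\text{ heavy}]$. For separated partners of length $\ell$,
$$\sum_{s\in Q,\,t\in Q'}|EX_sX_t|=\ell\,E\langle X_Q,UX_{Q'}\rangle$$
for some matrix $U$ of norm at most one. Replacing the two vectors by $X^\circ_Q,X^\circ_{Q'}$ changes the expectation by at most $e_Q+e_{Q'}$. Also $|EX_Q^\circ|^2\le e_Q$, because $EX_Q=0$. By (2.1), the displayed sum is at most $C\ell\{\ell\alpha(\ell)+e_Q+e_{Q'}\}$. The remaining partners contribute at most $3n$, so Lemma 2.1 gives (2.3).

Let $\Gamma$ be the covariance matrix of $X$. For a set $H$ of quadruples, put
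$$\kappa(X;H)=\sum_{(s,t,u,v)\in H}B_{st}B_{uv}\operatorname{cum}(X_s,X_t,X_u,X_v),$$
and write $\kappa(X)$ for the unrestricted sum. Then
$$\operatorname{var}\langle X,BX\rangle=2\operatorname{tr}(B\Gamma B\Gamma)+\kappa(X).\tag{2.6}$$
The trace is at most $\sum\Gamma_{st}^2\le\sum|\Gamma_{st}|\le C\Lambda$.

Consider the contribution to $\kappa$ of a cube $Q_1\times\dots\times Q_4$, computed from random vectors $y_i\in\mathbb R^{Q_i}$ with $|y_i|^2\le C\ell$. It is a fixed linear combination of terms
$$E\,\langle y_1,By_2\rangle\langle y_3,By_4\rangle,$$
one for each partition of $\{1,2,3,4\}$, in which different classes use independent copies. We need two facts.

(F1) Changing the vectors on an event of probability $p$, while keeping the bound on their norms, changes the contribution by at most $C\ell^2p$.

(F2) If $y_i$ is a function of $X_{Q_i}$, and a time gap of length $\ell$ splits the cells into two nonempty groups, the contribution is at most $C\ell^2\alpha(\ell)$ in absolute value.

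The first is immediate. For the second, the product can be written as $\langle U,V\rangle$, where $U$ involves one group, $V$ involves the other, and $\|U\|_\infty\|V\|_\infty\le C\ell^2$. For the split $\{1,2\},\{3,4\}$, both are scalars. For $\{1\},\{2,3,4\}$, take $U=y_1$. For $\{1,3\},\{2,4\}$, take $U=y_1\otimes y_3$ and $V=By_2\otimes By_4$. The other splits are symmetric. Now make the two groups independent in one copy at a time, conditioning on the other copies. By (2.1), each step costs $C\ell^2\alpha(\ell)$, and the final cumulant is zero.

Let $H_\ell$ be the union of the cubes of side $\ell$ whose four indices differ pairwise by at most three. Let $X^\ell$ be $X$ with every heavy cell of length at least $\ell$ set to zero. Then $|X_Q^\ell|^2\le M_1\ell$ when $|Q|=\ell$. Furthermore $|\kappa(X^1;H_1)|\le Cn$, and $\kappa(X^\ell;H_\ell)\to\kappa(X)$ as $\ell\to\infty$. The successive differences are
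$$\{\kappa(X^{2\ell};H_{2\ell})-\kappa(X^\ell;H_{2\ell})\}+\kappa(X^\ell;H_{2\ell}\setminus H_\ell).$$

On a cell of length $2\ell$, the sequences $X^\ell$ and $X^{2\ell}$ agree unless one half is a maximal heavy cell. Each cell occurs in boundedly many cubes. By (F1), the term in braces is bounded by
$$C\ell^2\sum_{|Q|=\ell}P(Q\text{ is maximal heavy}).$$

The set $H_{2\ell}\setminus H_\ell$ consists of cubes of side $\ell$ whose indices have range between four and seven. Each has a gap as in (F2). Replace $X^\ell_Q$ by $X_Q^\circ$ using (F1), and then apply (F2). This bounds the last term by
$$Cn\ell\alpha(\ell)+C\ell^2\sum_{|Q|=\ell}P(Q\text{ lies in a heavy cell}).$$

The squared lengths of the subcells of $Q$ sum to at most $2|Q|^2$, and $|Q|\le S_Q$ for heavy $Q$. Hence, for every power of two $\ell_0$,
$$|\kappa(X)-\kappa(X^{\ell_0};H_{\ell_0})|\le Cn\sum_{\ell\ge\ell_0}\ell\alpha(\ell)+C\,E\sum_{Q\text{ heavy},\ |Q|\ge\ell_0}|Q|S_Q.\tag{2.7}$$
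Take $\ell_0=1$ and apply Lemma 2.1. $\square$

## 3. A general theorem on the spectral process

**Assumption A.** The series $\{X_t\}$ is strictly stationary, with $EX_0=0$, $0<EX_0^2<\infty$ and $\sum\alpha(k)<\infty$. The sequence $a_n\ge n^{1/2}$ is nondecreasing and regularly varying with index $\beta\in[1/2,1)$.

Regard $F$ as a measure on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, with Fourier coefficients $\gamma(h)=EX_0X_h$. Mixing implies $\gamma(h)\to0$, so $F$ has no atoms. Let
$$d_n(\lambda)=\sum_{t=1}^nX_te^{-it\lambda},\qquad \hat F_n(d\lambda)=\frac{|d_n(\lambda)|^2}{2\pi n}\,d\lambda .$$
The Fourier coefficients of $\hat F_n$ are $\hat\gamma_n(h)=n^{-1}\sum_{t\le n-|h|}X_tX_{t+|h|}$. With $\tau_n=n/a_n$, define
$$Z_n=\tau_n(\hat F_n-F),\qquad \xi_{n,h}=\tau_n\{\hat\gamma_n(h)-\gamma(h)\}.$$

For a signed measure $\mu$, write $\mu(\varphi)=\int\varphi\,d\mu$ and $\|\mu\|=\sup|\mu(I)|$, the supremum being over arcs $I$. We identify $Z_n$ with $\lambda\mapsto Z_n([0,\lambda])$ in $C[0,\pi]$. By symmetry, its supremum norm $\|Z_n\|_\infty$ is equivalent to $\|Z_n\|$.

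**Theorem 3.1.** *Under Assumption A, the following hold.*

*(i) $\|Z_n\|=O_P(1)$ if and only if $\xi_{n,0}=O_P(1)$.*

*(ii) $Z_n$ converges weakly in $C[0,\pi]$ if and only if the finite-dimensional distributions of $(\xi_{n,h})_{h\ge0}$ converge to those of a sequence $(\xi_h)$ for which*
$$T_m(\lambda)=\frac1m\sum_{|h|<m}\Big(1-\frac{|h|}m\Big)\xi_{|h|}\cos h\lambda\quad\text{satisfies}\quad\sup_\lambda|T_m(\lambda)|\xrightarrow{P}0.\tag{3.1}$$

*(iii) Given this finite-dimensional convergence, (3.1) holds whenever $\xi_h\to0$ in probability as $h\to\infty$.*

**Remark 3.1.** Condition (3.1) says that the limit has no jump in frequency. It is automatic when $a_n=n^{1/2}$ (Section 4). Part (iii) is the convenient criterion for heavy tails (Section 5).

**Remark 3.2.** Classical results assume a Gaussian or linear series, or conditions on higher cumulants; see Grenander and Rosenblatt (1957), Brillinger (1975), Dahlhaus (1988) and Anderson (1993). Bardet, Doukhan and León (2008) allow strong mixing, but assume summable fourth cumulants and use Sobolev classes that exclude indicators of intervals. Heavy-tailed functional limits were obtained for independent and linear series by Klüppelberg and Mikosch (1996) and by Can, Mikosch and Samorodnitsky (2010). For nonlinear heavy-tailed series, Davis and Mikosch (1998) found the limits of finitely many sample autocovariances. Theorem 3.1 turns results of the last kind into functional limit theorems.

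The proof has three ingredients. The first converts tightness of the sample variance into variance bounds for a truncated series.

Let $S_k=\sum_{t\le k}X_t^2$ and $\delta=10^{-3}$. For a stationary series with mean zero and variance one, call a pair of integers $(N,L)$ *admissible* if
$$AN\le\delta L^2,\qquad N\ge C_0L,\qquad \max_{k\le N}P(|S_k-k|>L)\le\delta .$$
Here $C_0\ge6$ is an absolute constant fixed in the next proof. The *blocks* are $J_i=((i-1)L,iL]$. Let $\mathcal F_L$ be the class of real functions with $|\varphi|\le1$ and
$$\Big|\frac1{2\pi}\int\varphi(\lambda)e^{ih\lambda}d\lambda\Big|\le\frac1{|h|}\qquad(|h|>L).$$
It contains the indicators of arcs and their averages.

**Proposition 3.1.** *Let $(N,L)$ be admissible and $L\le n\le N$. There is a bounded mean-zero series $\tilde X$, obtained by applying one fixed map to each block of $X$, with the following properties. Here $\tilde F_n$ denotes its integrated periodogram.*

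*(a) With probability at least $1-Cn/N$, the total variation of $\hat F_n-\tilde F_n$ is at most $CL/N$.*

*(b) If $B$ is symmetric, has norm at most one and involves $k$ consecutive blocks, then $\operatorname{var}\langle\tilde X,B\tilde X\rangle\le CkL^3/N$.*

*(c) $|E\hat F_n(\varphi)-E\tilde F_n(\varphi)|\le CL/N$ for $\varphi\in\mathcal F_L$.*

*(d) $\sum_{|h|<L}(1-|h|/L)|\gamma(h)|\le CL^2/N$, and $F(I)\le C(L/N)(1+L|I|)$ for every arc $I$.*

**Proof.** Put $s=L^2/N$, so that $A\le\delta s$ and $s\le L$. Call a block *bad* if its sum of squares exceeds $10L$. The probability $p$ of this is at most $1/10$.

*Bad blocks are rare.* Consider the first $2m$ blocks, where $2mL\le N$. For even $i$, let $E_i$ be the event that $J_i$ is bad, while the centered sums of squares before $J_{i-1}$ and after $J_{i+1}$ are both at least $-L$. Squares are nonnegative, so $E_i$ implies $S_{2mL}-2mL>5L$. Also
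$$P(E_i)\ge p(1-2\delta)-2\alpha(L),\qquad P(E_i\cap E_j)\le p^2+\alpha((j-i-1)L)\quad(i<j).$$
Bonferroni's inequality gives $(1-2\delta)mp-(mp)^2/2\le3\delta$. Thus $mp\notin[4\delta,1]$ for every $m\le N/2L$. Since $mp$ increases in steps of at most $1/10$, it stays below $4\delta$. Therefore
$$p\le12\delta L/N.\tag{3.2}$$

Let $X'$ be $X$ with the bad blocks set to zero, and let $X''=X-X'$. The mixing coefficients of $X'$ satisfy $\alpha'(k)\le\alpha(k)+Cp$, because only the two blocks containing the ends of the gap need to be good. They also satisfy $\alpha'(k)\le\alpha(k-2L)$ for $k>2L$. Hence $1+\sum\alpha'(k)\le Cs$.

*The truncated variance is small.* Let $V(k)$ be the variance of the sum of squares of $X'$ over $k$ consecutive blocks. By (2.1),
$$V(k)\le k\{3V(1)+CAL\}.\tag{3.3}$$
Multiply the $X_t'$ by independent random signs, which centers them without increasing the mixing coefficients. Apply (2.2) to diagonal matrices equal to $\pm1$ on each of $r$ blocks, and average over these matrices. This gives
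$$rV(1)\le C_1\{V(r)+rsL\}.$$
Fix an integer $r\ge\max(5,400C_1)$ and put $C_0=r+1$.

Suppose that $V(1)\ge C_2sL$, where $C_2$ is a sufficiently large absolute constant. Then $V(r)\ge200V(1)$. Let $m=\lfloor N/((r+1)L)\rfloor$. Divide the first $m(r+1)$ blocks into $m$ groups of $r$ blocks, each followed by a single block. Let $U$ and $U'$ be the centered sums of squares of $X'$ over the groups and over the single blocks, respectively. Put $v^2=mV(r)$. For large $C_2$ we have $v\ge100rL$ and
$$\operatorname{var}U'\le m\{V(1)+CAL\}\le v^2/100 .$$

Each group contributes a centered variable bounded by $v$. Factor the characteristic function using mixing, and expand each factor to third order. This gives
$$|Ee^{iU/v}|\le(1-1/(3m))^m+16m\alpha(L)<0.74 .$$
On the other hand, admissibility and (3.2) show that $U+U'$ lies within $L$ of a constant with probability at least $1-13\delta$. Hence
$$|Ee^{iU/v}|\ge1-L/v-26\delta-E|U'|/v>0.86 .$$
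This is a contradiction. By (3.3), $V(k)\le CksL$ for every $k$.

*The removed part is small.* Put $e=E|X''_{J_1}|^2$ and $k=\lfloor N/L\rfloor$. With positive probability, three things hold together: none of the first $k$ blocks is bad, $|S_{kL}-kL|\le L$, and the truncated sum of squares is within $CL$ of its mean $k(L-e)$. So $ke\le CL$, and
$$e\le Cs,\qquad |EX'_{J_1}|^2=|EX''_{J_1}|^2\le pe\le Cs^2/L.\tag{3.4}$$

Define $\tilde X=X'-EX'$. On $k$ blocks, (3.4) and $|X'_{J_i}|^2\le10L$ give
$$|\langle X',BX'\rangle-\langle\tilde X,B\tilde X\rangle|\le Cks$$
whenever $\|B\|\le1$. For $|\varphi|\le1$, $n\hat F_n(\varphi)$ is a quadratic form of norm at most one, by Parseval's identity. Thus (a) follows from (3.2).

The same bound gives $\operatorname{var}|\tilde X_{J_1}|^2\le CsL$. As in (3.3), the variance over $k$ blocks is at most $CksL$. Now (2.2) yields (b).

For (c), let $B$ be the matrix of $n\hat F_n(\varphi)$, padded with zeros to $k=\lceil n/L\rceil$ blocks. Write $X=\tilde X+(X''-EX'')$. The term quadratic in the second summand has expectation at most $ke$ in absolute value. Split the cross term by pairs of blocks. Equal or adjacent blocks contribute at most $2e$, since $|X'_{J_i}||X''_{J_j}|\le|X''_{J_j}|^2$. If $|i-j|=l+1\ge2$, the corresponding submatrix has norm at most $1/l$. By (2.1), that pair contributes at most
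$$Cl^{-1}\{L\alpha(lL)e\}^{1/2}\le Csl^{-3/2}.$$
The total is at most $Cks$, which proves (c).

Within a block, $X_uX_v=X_u'X_v'+X_u''X_v''$. Applying (2.3) to $\tilde X$ and using (3.4), we get $\sum_{u,v\in J_1}|\gamma(u-v)|\le CsL$. This is the first part of (d). The second follows because $L^2F([\lambda-1/L,\lambda+1/L])\le CE|d_L(\lambda)|^2$. $\square$

By (a), (b), (c) and Chebyshev's inequality, for $\varphi\in\mathcal F_L$ and $x>0$,
$$P\{|\hat F_n(\varphi)-E\hat F_n(\varphi)|>x+CL/N\}\le\frac{Cn}N+\frac{CL^2}{nNx^2}.\tag{3.5}$$

The second ingredient is a chaining argument for negative increments only. A centered nonnegative measure cannot fall below minus its mean, so long groups can be used on short frequency intervals. Compare the two-sided arguments for mixing empirical processes in Rio (2017) and Dedecker, Kroll, Merlevède and Wendler (2026). The random-sign bound and the replacement step below are modeled on arguments in Rio's book.

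**Lemma 3.1.** *Let $\mu_1,\dots,\mu_k$ be nonnegative random measures on $[0,2\pi]$, with densities bounded by some nonrandom number. Suppose that, for a constant $c$:*

1. *$E\mu_i\le\nu_0$ for all $i$, where $\nu_0$ is absolutely continuous with mass at most $c$;*
2. *$\operatorname{var}\sum_{i\in G}\mu_i(\varphi)\le c|G|/k$ for every interval $G$ of indices and every $|\varphi|\le1$;*
3. *the mixing coefficient of $(\mu_i)$ at lag $m\ge3$ is at most $c/(km)$.*

*Then, for each $\varepsilon>0$, there is a nonrandom partition into at most $M(c,\varepsilon)$ intervals with this property. With probability at least $1-\varepsilon$, $\sum_i(\mu_i-E\mu_i)(I)\ge-\varepsilon$ for every interval $I$ contained in a member of the partition.*

**Proof.** Constants here may depend on $c$. For $j\ge3$, divide the indices into consecutive groups $G$ of size $m_j=\lceil2^{5j/8}\rceil$, the last possibly shorter. Put $\mu_G=\sum_{i\in G}\mu_i$ and $v_j(I)=\sum_G\operatorname{var}\mu_G(I)$.

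Let $\omega_j(x)$ be the supremum of $\sum_Iv_j(I)$ over partitions of $[0,x]$ into intervals. Taking $\varphi$ to have independent random signs on these intervals shows that $\omega_j\le c$. Clearly $v_j((x,y])\le\omega_j(y)-\omega_j(x)$. The bound on the densities and the triangle inequality make $\omega_j^{1/2}$ Lipschitz. Therefore
$$\nu=\text{Lebesgue measure}+\nu_0+\sum_jj^{-2}d\omega_j$$
has no atoms and has mass at most $C$. The intervals of *level* $j$ are the $2^j$ consecutive intervals of equal $\nu$-mass.

Fix $I$ of level $j$, and let $U_G=\mu_G(I)-E\mu_G(I)$. Then
$$U_G\ge-\theta,\quad\text{where }\theta=C2^{-3j/8},\qquad\text{and}\qquad\sum_GEU_G^2\le Cj^22^{-j}.$$
Put $U_G'=\min(U_G,\theta)$ and $y=2^{-j/4}$. We have $\sum_G|EU_G'|\le Cj^22^{-5j/8}$, which is at most $y/2$ for large $j$. Consider the groups of one parity. For independent variables $U_G^*$ with the laws of the $U'_G$, Bernstein's inequality gives
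$$P\Big(\sum U_G^*\le-y\Big)\le\exp(-2^{j/8}/C).$$

Let $\chi$ equal one on $(-\infty,-2y]$, zero on $[-y,\infty)$, and be linear between. In $E\chi(\sum U_G')$, replace the variables by the $U_G^*$ one at a time, starting from the last. The identity
$$\chi(z+U'_G)=\chi(z-\theta)+\int_{-\theta}^{\theta}\chi'(z+u)1\{U'_G>u\}\,du$$
and condition 3 show that each replacement costs at most $C\theta/(ykm_j)$. Replacing the first variable costs nothing, and there are at most $k/m_j$ others. Combining the two parities, we obtain for large $j$
$$P\Big(\sum_GU_G\le-4\cdot2^{-j/4}\Big)\le C2^{-11j/8}.$$

These probabilities are summable over all intervals of all levels. Up to endpoints, a subinterval of an interval of level $j_0$ is a disjoint union of intervals of levels $j\ge j_0$, with at most two from each level. The partition of level $j_0$ therefore works when $j_0$ is large. $\square$

The last ingredient is a form of Esseen's smoothing inequality. Let $K_L(\lambda)=|\sum_{t=1}^Le^{it\lambda}|^2/(2\pi L)$ be the Fejér density.

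**Lemma 3.2.** *If $L$ exceeds an absolute constant, and a finite signed measure satisfies $\mu(I)\ge-\eta(1+L|I|)$ for all arcs, then $\|\mu\|\le C(\|\mu*K_L\|+\eta)$.*

**Proof.** Choose $w=C/L$ so that $K_L$ gives mass at least $3/4$ to $[-w,w]$. If $|I|<2\pi-2w$, enlarge $I$ by $w$ at each end to obtain $I^+$. For $|y|\le w$ we have $\mu(I^++y)\ge\mu(I)-C\eta$. Integrating against $K_L$ gives
$$\mu(I)\le\tfrac43\|\mu*K_L\|+\tfrac13\|\mu\|+C\eta .$$
For longer arcs, the same bound follows from $\mu(I)=\mu(\mathbb T)-\mu(I^c)$ and $|\mu(\mathbb T)|\le\|\mu*K_L\|$. Taking complements also bounds $-\mu(I)$. Finally, absorb $\|\mu\|/3$ into the left side. $\square$

**Proof of Theorem 3.1.** Since $\xi_{n,0}=Z_n(\mathbb T)$, necessity in (i) is clear. In all remaining assertions $\xi_{n,0}$ is tight. Normalize $\gamma(0)=1$.

*Step 1: pointwise bounds.* Choose $c\ge(A/\delta)^{1/2}$ so that $P(|S_k-k|>ca_k)\le\delta$ for all $k$. For a fixed integer $R\ge1$, put $N=Rn$ and $L=\lceil ca_N\rceil$. For large $n$, this pair is admissible and $L\le n$. Moreover,
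$$L/a_n\to cR^\beta,\qquad \tau_nL/N\to\eta_R:=cR^{\beta-1},$$
and $\eta_R\to0$ as $R\to\infty$.

Since $E\hat F_n=F*K_n$, Proposition 3.1(d) gives
$$\|E\hat F_n-F\|\le C(L/N)\{1+(L/n)\log n\}.$$
Here $(L/n)\log n\to0$, and $R$ is arbitrary. So
$$\tau_n\|E\hat F_n-F\|\to0.\tag{3.6}$$

Now use (3.5) with $R=\lceil x^{1/\beta}\rceil$. For $x\ge1$ and a constant $C'$ depending on $c$,
$$\limsup_n\,\sup_\varphi P\{|Z_n(\varphi)|>x\}\le C'x^{-1/\beta},\tag{3.7}$$
where $\varphi$ ranges over averages of indicators of arcs. The same bound holds for each fixed $\varphi(\lambda)=\cos h\lambda$, with the same $C'$. Any limits $\xi_h$ are therefore uniformly integrable. As $\sup|T_m|\le(2/m)\sum_{0\le h<m}|\xi_h|$, this proves (iii).

*Step 2: negative increments.* Let $k=\lceil n/L\rceil$. For $1\le i\le k+1$, put
$$\mu_i(d\lambda)=\frac1{2\pi L^2}\sum_{t\in J_i}\Big|\sum_{t-L<u\le t,\ 1\le u\le n}\tilde X_ue^{-iu\lambda}\Big|^2d\lambda .$$
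Counting the windows that contain a given pair of times shows that $n\tilde F_n*K_L=L\sum_i\mu_i$.

These measures satisfy Lemma 3.1 with an absolute constant. Their means have mass at most one and coincide for $2\le i\le k-1$, which gives condition 1. The form $L\sum_{i\in G}\mu_i(\varphi)$ has norm at most one and involves $|G|+1$ blocks, so Proposition 3.1(b) gives condition 2. Condition 3 follows from $\alpha((m-2)L)\le\delta L/\{N(m-2)\}$ and $k+1\le3N/L$.

Write $Z_n^L=Z_n*K_L$. By Proposition 3.1(a), (c) and (3.6), with probability at least $1-C/R$,
$$\Big\|Z_n^L-\frac L{a_n}\sum_i(\mu_i-E\mu_i)\Big\|\le C\eta_R+o(1).$$
Given $\varepsilon>0$, fix $R$ large, with $\eta_R\le\varepsilon$ in particular. We conclude that, for some $M$ and all large $n$, there is a nonrandom partition of $\mathbb T$ into at most $M$ arcs such that
$$P\{Z_n^L(I)\ge-\varepsilon\text{ for every subarc }I\text{ of a member}\}\ge1-\varepsilon.\tag{3.8}$$

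Every arc consists of at most two such subarcs and an arc whose endpoints are partition points. There are boundedly many arcs of the last kind, and (3.7) applies to each. This bounds $Z_n^L(I)$ from below uniformly in $I$, and taking complements bounds it from above. Finally,
$$Z_n(I)\ge-\tau_nF(I)\ge-C\eta_R(1+L|I|).\tag{3.9}$$
Lemma 3.2 now gives $\limsup_nP(\|Z_n\|>x)\le2\varepsilon$ for large $x$. This proves (i).

*Step 3: continuity in probability.* Assume the two conditions in (ii). We claim that
$$\lim_{\rho\downarrow0}\,\limsup_n\,\sup_{|I|\le\rho}P\{|Z_n(I)|>x\}=0\qquad(x>0).\tag{3.10}$$
By compactness, it suffices to prove $Z_n(I_n)\to0$ in probability when the arcs $I_n$ shrink to a point $\lambda_0$. We do this by applying (3.5) to a filtered series.

Let $g_m=2\pi K_m/m$, so that $0\le g_m\le1=g_m(0)$. The random function $\lambda\mapsto Z_n(g_m(\cdot-\lambda))$ converges in law to $T_m$ in the supremum norm. By the Fejér–Riesz theorem,
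$$G:=g_m(\cdot-\lambda_0)+g_m(\cdot+\lambda_0)=|\psi|^2,\qquad \psi(\lambda)=\sum_{0\le j<m}\psi_je^{-ij\lambda},$$
with real $\psi_j$. The series $W_t=\sum_j\psi_jX_{t-j}$ has variance $w_m=F(G)>0$, and its constant $A$ is at most $A+m$. Also
$$a_k^{-1}\sum_{t\le k}(W_t^2-w_m)\Rightarrow2T_m(\lambda_0).$$

Since $F$ has no atoms, $w_m\to0$. Proposition 3.1(d) gives, for large $N$,
$$mw_m\le2\sum_{|h|<m}|\gamma(h)|\le Cc^2a_N^2/N .$$
Hence $\lim_m\limsup_N(A+m)w_m^2N/a_N^2=0$. Given $\zeta>0$, this and (3.1) let us fix $m$ so that $(N,\lceil\zeta a_N/w_m\rceil)$ is admissible for $W/w_m^{1/2}$ for all large $N$.

For large $n$, the function $\varphi_n=1_{I_n}/(2G)$ is bounded by one and has variation at most $2\pi$. It thus belongs to every $\mathcal F_L$. The Fourier transform of $W_1,\dots,W_n$ is $\psi d_n+r_n$, where $E\sup|r_n|^2$ is bounded in $n$. Writing $\hat F^W_n$ for the integrated periodogram of $W$, the Cauchy–Schwarz inequality gives
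$$E|2\hat F_n^W(\varphi_n)-\hat F_n(I_n)|=O\{(|I_n|/n)^{1/2}\}=o(1/\tau_n).$$
Apply (3.5) with $N=R'n$, and use (3.6). We obtain
$$\limsup_nP\{|Z_n(I_n)|>x+C\zeta\}\le C/R'+C\zeta^2(R')^{2\beta-1}/x^2 .$$
Let $\zeta\to0$ and then $R'\to\infty$. This proves (3.10).

Since $Z_n^L(I)$ is an average of the values $Z_n(I+y)$, and $\|Z_n\|=O_P(1)$, (3.10) also holds for $Z_n^L$.

*Step 4: tightness.* Keep $\varepsilon$ and $R$ as in (3.8). Apply (3.10) to the short arcs joining partition points. For some $\rho>0$ and all large $n$, with probability at least $1-2\varepsilon$,
$$Z_n^L(I)\ge-3\varepsilon\quad\text{for all arcs with }|I|\le\rho.\tag{3.11}$$

For $0<u<1$, the set $\{g_m>u\}$ consists of at most $Cu^{-1/2}$ arcs, all within distance $\pi/(mu^{1/2})$ of zero. For $u<1/2$, one of them contains $[-1/m,1/m]$. Put $u_0=(2\pi/(m\rho))^2$, and take $m$ so large that $u_0\le1/4$. Integrate over the level sets, using (3.11) for $u>u_0$. For $I\subset[\lambda-1/m,\lambda+1/m]$, this gives
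$$Z_n^L(g_m(\cdot-\lambda))\ge(\tfrac12-u_0)Z_n^L(I)-C\varepsilon-C\|Z_n\|/(m\rho).$$
As a function of $\lambda$, the left side converges in law to $T_m$. By (3.1), for large $m$,
$$\limsup_nP\Big\{\sup_{|I|\le1/m}|Z_n^L(I)|>C\varepsilon\Big\}\le3\varepsilon .$$
It follows that, for $m'$ sufficiently larger than $m$,
$$\limsup_nP\{\|Z_n^L-Z_n^L*K_{m'}\|>C\varepsilon\}\le4\varepsilon .$$

The density of $Z_n*K_{m'}$ is uniformly $O_P(1)$. So $Z_n-Z_n*K_{m'}$ satisfies the lower bound in (3.9), with $\eta_R$ replaced by $\eta_R+o_P(1)$. Lemma 3.2 yields
$$\limsup_nP\{\|Z_n-Z_n*K_{m'}\|>C\varepsilon\}\le4\varepsilon.\tag{3.12}$$
The sequence $Z_n*K_{m'}$ is tight in a finite-dimensional subspace, and $\varepsilon$ is arbitrary. Hence $Z_n$ is tight in $C[0,\pi]$. Its Fourier coefficients are continuous linear functionals, by integration by parts, and they identify the limit.

Conversely, suppose $Z_n\Rightarrow Z$ in $C[0,\pi]$. Then the Fourier coefficients converge jointly. The level-set formula for $T_m(\lambda)=Z(g_m(\cdot-\lambda))$ and the uniform continuity of $Z$ give $\sup|T_m|\to0$ almost surely. $\square$

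**Remark 3.3.** Politis, Romano and Wolf sum the periodogram over the Fourier frequencies. Let $Z_n^d$ be that version, without a taper. If $Z_n$ converges, then $\|Z_n^d-Z_n\|\to0$ in probability.

Indeed, discretization adds $\hat\gamma_n(n-h)$ to the coefficient of order $h$, for $0<h<n$. We have $E|n\hat\gamma_n(n-h)|=o(h)$ as $h\to\infty$, uniformly in $n\ge3h$. For bounded series, this holds because the second moment is at most $\sum_{s,t\le h}\gamma(s-t)^2+O(h^2\alpha(h))$. The general case follows by centered truncation in $L^2$. Consequently $\|(Z_n^d-Z_n)*K_L\|=o_P(L/a_n)=o_P(1)$. Since $Z_n^d$ also satisfies (3.9), the proof of (3.12) applies to $Z_n^d-Z_n*K_{m'}$.

## 4. The root-$n$ case

At the classical rate, convergence of the sample autocovariances need not be assumed.

**Theorem 4.1.** *Let Assumption A hold with $a_n=n^{1/2}$. The following are equivalent.*

*(a) $n^{1/2}\{\hat\gamma_n(0)-\gamma(0)\}$ is bounded in probability.*

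*(b) $EX_0^4<\infty$ and $\operatorname{var}(\sum_{t\le n}X_t^2)=O(n)$.*

*(c) $n^{1/2}(\hat F_n-F)$ converges weakly in $C[0,\pi]$.*

*The limit in (c) is then a centered Gaussian process.*

**Remark 4.1.** Condition (b) holds under the condition of Doukhan, Massart and Rio (1994) for the squares,
$$EX_0^4+\sum_k\int_0^{\alpha(k)}Q_X(u)^4du<\infty,$$
where $Q_X$ is the upper quantile function of $|X_0|$. It also holds for $X_t=\sigma_t\epsilon_t$, where $\sigma_t$ is bounded and stationary with summable mixing coefficients, and $\epsilon_t$ is an independent centered i.i.d. sequence with only four moments.

**Proof of Theorem 4.1.** Normalize $\gamma(0)=1$. Clearly (c) implies (a).

Assume (a), and fix $n$. The pair $(N,L)$ with $L=\lceil cN^{1/2}\rceil$ is admissible for a suitable $c$ and all large $N$. Apply Proposition 3.1(b) to diagonal matrices with random signs on $\lfloor L/n\rfloor$ disjoint stretches of length $n$ in $J_1$. On one of these stretches, the sum of squares of $\tilde X$ has variance at most $Cc^2n$. As $N\to\infty$, this sum converges in law to $S_n$, since $p\to0$ and $|EX'_t|\le p^{1/2}$. Fatou's lemma, applied to the difference of two independent copies, gives (b).

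Assume (b). Constants may now depend on the series. Put $e_\ell=E[S_\ell;S_\ell\ge M_1\ell]$. Lemma 2.1, with $n$ a power of two, shows that
$$\sum_\ell e_\ell<\infty.\tag{4.1}$$
Therefore the probabilities
$$P\{S_m>2M_1m\text{ for some }m\ge k\}\le\sum_{\ell\ge k}e_\ell/\ell$$
are summable in $k$. As in Lindley's recursion for a queue, define
$$G_t=\sup_{m\ge0}\sum_{0\le j<m}(X_{t-j}^2-2M_1),\qquad Y_t=X_t^2+G_{t-1}-G_t=\min(2M_1,\,G_{t-1}+X_t^2).$$
Then $G_t$ is finite, $Y_t$ is bounded, and $\sum_{t\le n}(Y_t-X_t^2)=O_P(1)$. By the ergodic theorem, $EY_t=1$. Outside an event whose probability is summable in $k$, $Y_0$ equals a function of $X_{-k},\dots,X_0$. Hence
$$\sum_kE|Y_0-E(Y_0\mid X_{-k},\dots,X_k)|<\infty.\tag{4.2}$$

By (2.2), each series $X_t+X_{t+h}$ also satisfies (b), so the same construction applies to its squares. A bounded stationary functional satisfying (4.2), of a series with $\sum\alpha(k)<\infty$, obeys the central limit theorem, with possibly zero variance (Ibragimov and Linnik, 1971, Theorem 18.6.3). Apply this to linear combinations. By polarization, the $\xi_{n,h}$ converge jointly to centered Gaussian variables $\xi_h$. By (2.2), $\sup_hE\xi_h^2<\infty$.

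It remains to check (3.1). Let $v_m(\lambda)=ET_m(\lambda)^2$. The matrix $B$ of $n\hat F_n(g_m(\cdot-\lambda))$ has norm at most one. Its entries are at most $1/m$ in absolute value, and their squares sum to at most $2n/m$. By (2.3), $\sum|\gamma(h)|<\infty$, so the trace in (2.6) is at most $Cn/m$. Also $|\kappa(X^{\ell_0};H_{\ell_0})|\le C(\ell_0)n/m^2$.

Take $n$ to be a power of two. The cells of length $\ell$ contribute at most $ne_\ell$ to the expectation in (2.7). For $\ell>n$, this follows from $(\ell/n)E[S_n;S_n\ge M_1\ell]\le e_\ell$. Letting $n\to\infty$ gives
$$\sup_\lambda v_m(\lambda)\le\frac Cm+\frac{C(\ell_0)}{m^2}+C\sum_{\ell\ge\ell_0}\{\ell\alpha(\ell)+e_\ell\}.$$
Thus $\sup v_m\to0$, by (4.1). Parseval's identity gives $\int v_m\le C/m$. Since $T_m$ is a Gaussian trigonometric polynomial of degree less than $m$,
$$E\sup T_m^4\le Cm\,E\int T_m^4\le Cm\int v_m^2\le C\sup v_m\to0 .$$
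Theorem 3.1(ii) now yields (c), with a centered Gaussian limit. $\square$

No weaker condition on the mixing rate would suffice, here or in Theorem 3.1(i).

**Proposition 4.1.** *Let $\bar\alpha(k)\in(0,1]$ decrease to zero, with $\sum\bar\alpha(k)=\infty$. There is a stationary mean-zero series with values $\pm1$ and $\alpha(k)\le\bar\alpha(k)$ for $k\ge2$, such that $n^{1/2}\|\hat F_n-F\|$ is not bounded in probability.*

**Proof.** Let $m(u)=1+\#\{k\ge1:\bar\alpha(k)>u\}$, so that $\int_0^1m=\infty$. Take a Poisson process on $\mathbb Z\times(0,1)$ with intensity $du/m(u)$ at each integer. A point $(s,u)$ covers the times $s,\dots,s+m(u)-1$. Let $\eta_t$ indicate that $t$ is covered. Then $P(\eta_t=0)=e^{-1}$.

Points covering both $0$ and $k$ exist with probability at most $\bar\alpha(k)$. Given these points, $(\eta_t)_{t\le0}$ and $(\eta_t)_{t\ge k}$ are independent. So $\eta$ has mixing coefficients at most $\bar\alpha(k)$.

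Let $U_t$ be i.i.d. signs, and let $V_t=\operatorname{sign}(N_t+N_{t+1})$ for i.i.d. standard normal $N_t$, with $\eta$, $U$ and $N$ independent. Put $X_t=(1-\eta_t)U_t+\eta_tV_t$. This series has the stated mixing rate. Given $\eta$, the sum $\sum_{t<n}X_tX_{t+1}$ has variance $O(n)$ and mean $H_n/3$, where $H_n=\sum_{t<n}\eta_t\eta_{t+1}$. It therefore suffices to show that $n^{-1/2}(H_n-EH_n)$ is not tight.

Choose $u_0>0$ so that $y^2=\int_{u_0}^1m$ is large. Add independent Poisson points with intensity $du/(yn^{1/2})$ on $\{1,\dots,n\}\times(u_0,1)$. The likelihood ratio of the new law to the old has second moment $e$, whatever $y$ is. Tightness under the old law would thus imply tightness under the new law, with the same centering and uniformly in $y$.

But $H_n$ increases by at least the number $W$ of previously uncovered $t<n$ for which a new point covers both $t$ and $t+1$. We have
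$$EW\ge\{e^{-1}+o(1)\}(y-1/y)n^{1/2}.$$
Comparing $W$ with the total length of the new intervals gives $EW^2\le\{1+o(1)\}y^2n$. By the Paley–Zygmund inequality, $W\ge yn^{1/2}/C$ with probability at least $1/C$ for large $n$. Since $y$ is arbitrary, this contradicts tightness. $\square$

## 5. Subsampling the spectral measure at an unknown rate

In practice $\tau_n$ is unknown, because it depends on the tails of the series. Theorem 3.1 suggests measuring the error of $\hat F_n$ in units of the fluctuation of the sample variance. Romano and Wolf (1999) used self-normalized subsampling in a similar way for a heavy-tailed mean.

Fix $q\ge2$. Compute the average of $X_t^2$ on each of $q$ consecutive stretches of length $\lfloor n/q\rfloor$, and let $D_n$ be the range of these averages. Let $\hat F_{b,t}$ and $D_{b,t}$ be the statistics computed from $X_t,\dots,X_{t+b-1}$. For $0<\theta<1$, let $\hat c_n$ be the empirical $1-\theta$ quantile of
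$$\|\hat F_{b,t}-\hat F_n\|_\infty/D_{b,t},\qquad t=1,\dots,n-b+1 .$$
A ratio with zero denominator is taken to be infinite.

**Theorem 5.1.** *Suppose Assumption A and the conditions of Theorem 3.1(ii) hold for some $a_n$, and $\xi_0$ is nondegenerate. If $b\to\infty$ and $b/n\to0$, then*
$$P\{\|\hat F_n-F\|_\infty\le\hat c_nD_n\}\to1-\theta .$$

**Proof.** Delete $\lfloor n^{1/4}\rfloor$ observations from the end of each stretch. This changes each centered sum of lagged products by $o_P(a_n)$, and it makes the stretches asymptotically independent. Tightness and identification of Fourier coefficients then give
$$(Z_n,\tau_nD_n)\Rightarrow(Z,D),\qquad Z=q^{-\beta}\sum_{i=1}^qZ^{(i)},\qquad D=q^{1-\beta}\max_{i,j}|\xi_0^{(i)}-\xi_0^{(j)}| .$$
Here the $Z^{(i)}$ are independent copies of $Z$, with total masses $\xi_0^{(i)}$. The representation of $Z$ holds for every $q$. Thus $\xi_0$ is a nondegenerate stable variable and has no atoms. In particular, $D>0$ and $\|Z\|_\infty>0$ almost surely.

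Next we show that $\|Z\|_\infty/D$ has no atoms. Fix $i\ne j$. Represent each of $Z^{(i)}$ and $Z^{(j)}$ as $m^{-\beta}$ times a sum of $m$ independent copies of $Z$. Exchange corresponding summands according to independent fair coins. This preserves the joint law and leaves $Z$ unchanged. Given the summands, $\xi_0^{(i)}-\xi_0^{(j)}$ becomes a sum of $m$ nonzero numbers with independent random signs. Such a sum takes any given value with probability at most $Cm^{-1/2}$ (Erdős, 1945). Letting $m\to\infty$ gives
$$P\{|\xi_0^{(i)}-\xi_0^{(j)}|=y\|Z\|_\infty\}=0\qquad\text{for every }y,$$
as required.

Proposition 3.1 of Politis, Romano and Wolf (1999) states the following for a strongly mixing series, with $b\to\infty$ and $b/n\to0$. If a root converges weakly in a separable metric space, then the empirical law of its subsample values, at the true parameter, converges in probability to the same limit. Apply this to $(Z_b,\tau_bD_b)$. Replacing $F$ by $\hat F_n$ shifts the first coordinate by $O_P(\tau_b/\tau_n)$. This tends to zero, because $\tau_n$ is regularly varying with positive index.

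Hence the empirical law of the ratios converges in probability to the law of $\|Z\|_\infty/D$. This law is continuous, and it is also the limit law of $\|\hat F_n-F\|_\infty/D_n$. The coverage statement follows. $\square$

**Example 5.1.** Consider the stationary GARCH(1,1) series
$$X_t=\sigma_t\epsilon_t,\qquad \sigma_{t+1}^2=c_0+c_1X_t^2+c_2\sigma_t^2,$$
with i.i.d. standard normal $\epsilon_t$, positive coefficients and $\rho=c_1+c_2<1$. Let $p>1$ solve $E(c_1\epsilon_0^2+c_2)^p=1$, so that the tail index of $X_0$ is $2p$. We show that Theorem 5.1 applies whenever $p\ne2$. Constants may depend on the model.

The series is strongly mixing at a geometric rate, and the tails of $X_0^2$ and $\sigma_0^2$ are asymptotic to multiples of $x^{-p}$. The point processes of its normalized lagged vectors converge to Poisson cluster processes. For these facts, see Mikosch and Stărică (2000).

If $p>2$, the autocovariances of $X_t^2$ are positive and summable. Theorem 4.1 applies, and $\xi_0$ is nondegenerate.

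Let $1<p<2$, so that the fourth moment is infinite, and take $a_n=n^{1/p}$. Given the point process convergence, Theorem 3.5 of Davis and Mikosch (1998) yields joint convergence of the $\xi_{n,h}$, with $\xi_0$ nondegenerate and $p$-stable, provided that for each $h\ge0$
$$\lim_{\eta\downarrow0}\,\limsup_n\,a_n^{-2}\operatorname{var}\sum_{t\le n}X_tX_{t+h}1\{|X_tX_{t+h}|\le\eta a_n\}=0.\tag{5.1}$$
For $h\ge1$, the summands are martingale differences by symmetry, and the variance is at most $C\eta^{2-p}a_n^2$.

For $h=0$, note that $E(X_j^2\mid\epsilon_t,t\le0)\le\gamma(0)+\rho^{j-1}\sigma_1^2$ for $j\ge1$. The Jensen and Cauchy–Schwarz inequalities give
$$E\{\min(X_0^2,x)\min(X_j^2,x)\}\le C(1+\rho^{jp/2}x^{2-p}).\tag{5.2}$$
Use (5.2) for lags up to a large multiple of $\log n$, and geometric mixing beyond. The variance in (5.1) is then at most $C\eta^{2-p}a_n^2+o(a_n^2)$. So (5.1) holds.

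Finally, let $M>1$. If $|X_0X_h|>x$, then either one of $X_0^2,X_h^2$ exceeds $Mx$, or both exceed $x/M$. By (5.2),
$$r_h:=\limsup_{x\to\infty}x^pP(|X_0X_h|>x)\le C(M^{-p}+M^2\rho^{hp/2}),$$
so $r_h\to0$. Truncating the products at $a_n$ and using the martingale property gives $P(|\xi_h|>y)\le Cr_h(1+y^{-2})$. Hence $\xi_h\to0$ in probability. By Theorem 3.1, $n^{1-1/p}(\hat F_n-F)$ converges in $C[0,\pi]$ to a $p$-stable process, and the band of Theorem 5.1 is asymptotically exact.

**Remark 5.1.** We have not treated tapered data, infinite variance or the index $\beta=1$. The normalization $a_n=(n\log n)^{1/2}$ is covered by Theorems 3.1 and 5.1, but we have not verified their hypotheses for the boundary case $p=2$ of Example 5.1.
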